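# Sampled Plan-Time Statistics for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value function of a decentralized POMDP depends on the past joint policy only through the induced distribution over joint histories. This plan-time statistic grows exponentially with both the stage and the number of agents. We show that a random sample from it is approximately sufficient, with a sample size governed by the information that the agents share.

Let the total reward lie in $[0,1]$. Suppose that under one optimal continuation of the past policy, outside an event of probability $\eta$, the histories of any $j$ agents are at most $\kappa^{j-1}$ times as likely as they would be if independent. Then $\kappa$ times polynomially many samples yield, with high probability, the optimal value and an optimal continuation up to error $\varepsilon+\eta$. The polynomial is in the number of agents, the horizon $h$, $1/\varepsilon$ and the logarithm of the alphabet sizes.

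For any fixed number of agents, fixed alphabets and inverse-polynomial error, $e^{(C_{(1)}+C_{(2)})h+o(h)}$ samples always suffice, where $C_{(1)},C_{(2)}$ are the two largest sensor capacities. An unconditional lower bound shows that, in the worst case and at error of order $1/h$, no statistic achieves a smaller exponent.

## 1 Introduction

A team that acts under uncertainty without communicating must settle in advance how each member will respond to what it sees. Decentralized partially observable Markov decision processes (Dec-POMDPs) formalize this task, which is NEXP-complete [Bernstein *et al.*, 2002]. Exact planners build on a theorem of Oliehoek [2013], found independently by Dibangoye *et al.* [2016]: earlier decisions influence the optimal future value only through the distribution $\sigma_t$ over joint histories.

The obstacle is the size of this statistic. With $n$ agents and binary observations it can have $2^{nt}$ nonzero entries, even for a deterministic policy. The established remedy is to merge histories, exactly or approximately. Merging cannot help when the agents need to remember their histories in order to act well.

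This paper shows that the planner can still do with far less. For every finite-horizon Dec-POMDP, we replace $\sigma_t$ by a sample from it and bound the resulting error. The sample size is linear in a parameter $\kappa$ that measures the dependence between the agents' complete histories. This dependence has to be controlled under just one near-optimal continuation; other policies may correlate the agents arbitrarily. Moreover, the information in a group of $j$ agents is divided by $j-1$. As a result, only the two best sensors of the team enter our capacity bound on the exponent.

The statistic is random and has an additive error, and the guarantee holds for each past policy separately. It gives a saving when $\kappa$ is small compared with the number of histories. We prove that randomness is necessary, and that the linear dependence on $\kappa$ cannot be lowered to a smaller power.

Section 2 reviews the model and earlier work. Section 3 introduces the sampled statistic and states the main theorem, and Section 4 gives the lower bounds. Section 5 contains examples. Open questions follow in Section 6 and conclusions in Section 7.

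## 2 Background

### 2.1 Dec-POMDPs

**Definition 1** (Dec-POMDP). A Dec-POMDP consists of

- $n\ge2$ agents, a horizon $h$, a finite state set and an initial distribution $b_0$,
- finite sets $\mathcal A_i$ of actions and $\mathcal O_i$ of observations for each agent $i$,
- transition probabilities $T(s'|s,a)$ and observation probabilities $O(o|a,s')$,
- a reward function $R(s,a)$.

We shift and scale the rewards so that they are nonnegative and sum to at most $1$ along every run. We write $q=\max(3,\max_i|\mathcal A_i||\mathcal O_i|)$.

The action-observation history (AOH) of agent $i$ is $\theta_{i,t}=(a_{i,0},o_{i,1},\dots,a_{i,t-1},o_{i,t})$, and $\theta_t$ is the joint AOH. Under a joint decision rule $\delta_t$, each agent independently draws its action from $\delta_{i,t}(\cdot|\theta_{i,t})$. A *past joint policy* is a sequence $\varphi_t=(\delta_0,\dots,\delta_{t-1})$. A *continuation* from stage $t$ is a sequence $\pi=(\delta_t,\dots,\delta_{h-1})$.

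### 2.2 Optimal Value Functions

Let $V_t^\pi(\varphi_t)$ be the expected reward from stage $t$ on under $(\varphi_t,\pi)$. Let $V_t(\varphi_t)$ be its maximum over $\pi$, and $Q_t(\varphi_t,\delta_t)$ its maximum over those $\pi$ that start with $\delta_t$. Given $b_0$, the expected reward $R(\theta_t,\delta_t)$ and the probability $\Pr(o|\theta_t,a)$ do not depend on the past policy.

**Theorem 1** ([Oliehoek, 2013], Theorem 2 and Corollary 1). *Let $\sigma_t(\theta_t)=\Pr(\theta_t|b_0,\varphi_t)$. Then $Q_t(\varphi_t,\delta_t)=Q_t(\sigma_t,\delta_t)$, where*

$$Q_t(\sigma_t,\delta_t)=\sum_{\theta_t}\sigma_t(\theta_t)R(\theta_t,\delta_t)+\max_{\delta_{t+1}}Q_{t+1}(\sigma_{t+1},\delta_{t+1}),\tag{2.1}$$

$$\sigma_{t+1}(\theta_t,a,o)=\sigma_t(\theta_t)\,\delta_t(a|\theta_t)\Pr(o|\theta_t,a).\tag{2.2}$$

*The maximum is absent for $t=h-1$.*

This is the statement that we strengthen. We do not treat values conditioned on a single joint history. Three lines of work bear on it.

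- *Compression.* The statistic can be conditioned on common information [Nayyar *et al.*, 2013] or updated one agent at a time [Peralez *et al.*, 2025]. Private histories can be merged without loss [Oliehoek *et al.*, 2009; Dibangoye *et al.*, 2016; Tavafoghi *et al.*, 2018] or with bounded loss [Mao *et al.*, 2020; Kao and Subramanian, 2022]. Section 5 gives a model in which merging needs exponentially many clusters while our statistic has polynomial size.
- *Sampling.* Particle approximations have guarantees for a single agent [Lim *et al.*, 2023]. A finite policy class can be evaluated from a number of samples logarithmic in its size [Kearns *et al.*, 1999]. For all deterministic decentralized policies, this number is of order $\sum_i|\mathcal O_i|^{h-1}$. We use the same argument, and our task is to find a much smaller class.
- *Independent inputs.* One-round team games with independent inputs can be subsampled [Alon *et al.*, 2003; Aaronson *et al.*, 2014; Bernasconi *et al.*, 2026]. Their many-round, two-prover version is in PSPACE [Bellare *et al.*, 1995]. These results are the closest in spirit to ours. They concern the case $\kappa=1$ below, with independence under every policy.

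## 3 Sampled Plan-Time Statistics

### 3.1 Shared Information

A *complete history* of agent $i$ is $\theta_i=(\theta_{i,h-1},a_{i,h-1})$. There are at most $q^h$ of these. A full joint policy induces a distribution $P$ over $\theta=(\theta_1,\dots,\theta_n)$. Write $P_J$ for its marginal on a set $J$ of agents, and put

$$\iota(\theta)=\max_{|J|\ge2}\ \frac1{|J|-1}\,\ln\frac{P_J(\theta_J)}{\prod_{i\in J}P_i(\theta_i)}.\tag{3.1}$$

For two agents, the mean of $\iota$ is the mutual information between their histories.

**Definition 2** (Coupling). Let $\kappa\ge1$ and $\eta\ge0$. A past joint policy $\varphi_t$ is *$(\kappa,\eta)$-coupled* if some continuation $\pi$ satisfies

$$V_t(\varphi_t)-V_t^\pi(\varphi_t)+P(\iota>\ln\kappa)\le\eta,$$

where $P$ and $\iota$ are those of the joint policy $(\varphi_t,\pi)$.

Every past policy is $(\kappa,0)$-coupled for large enough $\kappa$. If the histories are independent under some optimal continuation, it is $(1,0)$-coupled.

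### 3.2 Statistics for General Policies

**Definition 3** (Sampled statistic). The sampled statistic $\hat\sigma_t$ of size $N$ is the empirical distribution of $N$ independent draws from $\sigma_t$.

It occupies $O(Nnt\ln q)$ bits. To update it, extend each sampled AOH independently by $a\sim\delta_t(\cdot|\theta_t)$ and $o\sim\Pr(\cdot|\theta_t,a)$. Neither $\varphi_t$ nor $\sigma_t$ is needed for this.

One cannot simply insert $\hat\sigma_t$ into (2.1). In a small sample, one agent's history may identify those of all the others, and the maximization would exploit this. We therefore restrict the maximization to finite sets $\Delta_\tau$ of joint decision rules. For any distribution $\sigma$ over joint AOHs, with update $\sigma'$ given by (2.2), define

$$Q_t^\Delta(\sigma,\delta_t)=\sum_{\theta_t}\sigma(\theta_t)R(\theta_t,\delta_t)+\max_{\delta_{t+1}\in\Delta_{t+1}}Q_{t+1}^\Delta(\sigma',\delta_{t+1}).\tag{3.2}$$

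**Theorem 2** (Main theorem). *There is an absolute constant $c$ such that the following holds for every Dec-POMDP, $\kappa\ge1$ and $\varepsilon,\xi\in(0,1)$. Let*

$$B=\kappa\Big(\frac{nh\ln q}{\varepsilon}\Big)^{c},\qquad N\ge\frac8{\varepsilon^2}\Big(B+\ln\frac2\xi\Big).$$

*There are sets $\Delta_0,\dots,\Delta_{h-1}$, depending only on the model, $\kappa$ and $\varepsilon$, with $\sum_\tau\ln|\Delta_\tau|\le B$ and the following property. Whenever $\varphi_{t+1}=(\varphi_t,\delta_t)$ is $(\kappa,\eta)$-coupled, with probability at least $1-\xi$,*

$$Q_t(\varphi_t,\delta_t)-\varepsilon-\eta\ \le\ Q^\Delta_t(\hat\sigma_t,\delta_t)\ \le\ Q_t(\varphi_t,\delta_t)+\varepsilon .$$

*On the same event, $\delta_t$ and the rules selected by (3.2) form a continuation whose true value is at least $Q_t(\varphi_t,\delta_t)-\varepsilon-\eta$.*

The law of $\hat\sigma_t$ depends only on $\sigma_t$. Taking $\kappa$ large and letting $\varepsilon,\xi\to0$ therefore recovers the sufficiency of $\sigma_t$. The core of the proof is a small set of continuations that serves all coupled past policies at once.

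**Theorem 3.** *There is an absolute constant $c'$ such that, for every Dec-POMDP, $t$, $\kappa\ge1$ and $\varepsilon\in(0,1)$, there is a set $\Pi_t$ of continuations with*

$$\ln|\Pi_t|\le\kappa\,(nh\ln q/\varepsilon)^{c'}$$

*and $\max_{\pi\in\Pi_t}V^\pi_t(\varphi_t)\ge V_t(\varphi_t)-\eta-\varepsilon$ for every $(\kappa,\eta)$-coupled $\varphi_t$.*

*Proof.* Both theorems are proved in the appendix. □

For independent inputs, a strategy can be described as a best response to a sample [Aaronson *et al.*, 2014]. Here a best response by one agent may increase the dependence among the others. We instead maximize a lower bound on the value, defined by a fractional matching in a random sample of histories. Its gradient has a short description, and with an entropy regularizer the gradient nearly determines the maximizer. The last idea comes from nonlinear large deviations [Chatterjee and Dembo, 2016; Eldan, 2018]. The divisor $|J|-1$ parallels the thresholds for sparse random sets [Conlon and Gowers, 2016].

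### 3.3 Bounds on the Coupling

A first bound needs nothing from the model.

**Proposition 1.** *Let $\omega$ be the second largest of the numbers $|\mathcal O_i|$, and let $\eta\in(0,1)$. Every deterministic past policy is $(n\omega^{h-1}/\eta,\eta)$-coupled.*

*Proof.* Take a deterministic optimal continuation, and let agent 1 have the most observations. Every other agent has at most $\omega^{h-1}$ possible complete histories. With $\kappa=n\omega^{h-1}/\eta$, we thus have $P_i(\theta_i)\ge1/\kappa$ for all $i\ne1$, except with probability at most $\eta$. In (3.1), use $P_J(\theta_J)\le P_j(\theta_j)$ for some $j\in J$, taking $j=1$ if $1\in J$. □

For noisy sensors there is a bound in terms of capacity. Define

$$C_i=\max_{a_i}\ \min_{\mu}\ \max_{a_{-i},s',o_{<i}}\mathrm{KL}\big(O_i(\cdot|a,s',o_{<i})\,\big\|\,\mu\big).\tag{3.3}$$

Here $\mu$ ranges over distributions on $\mathcal O_i$, and $O_i$ is the conditional law of $o_i$ under $O$, given observations $o_{<i}$ of agents $1,\dots,i-1$ that have positive probability. This is the Shannon capacity, in nats, of the channel from $(a_{-i},s',o_{<i})$ to $o_i$, for the best $a_i$. Let $C_{(1)},C_{(2)}$ be the two largest capacities.

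**Theorem 4.** *For $\eta\in(0,1)$, every past policy is $(\kappa,\eta)$-coupled with*

$$\ln\kappa=(C_{(1)}+C_{(2)})h+O\big(\sqrt h\,\ln(hq)\ln(n/\eta)\big).$$

*Proof.* See the appendix. □

**Corollary 1.** *Fix $n$, $q$ and $\xi$, and let $1/\varepsilon$ be polynomial in $h$. For each $\varphi_t$ and $\delta_t$, a sampled statistic of size $e^{(C_{(1)}+C_{(2)})h+o(h)}$ predicts $Q_t(\varphi_t,\delta_t)$ within $\varepsilon$ with probability at least $1-\xi$.*

*Proof.* Apply Theorems 2 and 4 with $\varepsilon/2$ in place of both $\varepsilon$ and $\eta$. □

## 4 Lower Bounds

We now allow arbitrary statistics. They need not be samples, recursive or efficiently computable.

**Definition 4.** An *$\varepsilon$-sufficient statistic* for stage $t$ is a string of a fixed number of bits, computed from $\varphi_t$, together with an estimate computed from the string and $\delta_t$. The two computations know the model and may share random bits. For each $(\varphi_t,\delta_t)$, the estimate must be within $\varepsilon$ of $Q_t(\varphi_t,\delta_t)$ with probability at least $3/4$.

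**Theorem 5.** *Fix $\alpha>0$ and a positive multiple $\omega$ of $4$. There is a constant $c_\alpha>0$ such that, for infinitely many $h$, there is a two-agent Dec-POMDP with $O(h^2)$ states, $|\mathcal A_i|=16$, $|\mathcal O_i|=\omega$ and $C_1=C_2=\ln2$, in which every $(c_\alpha/h)$-sufficient statistic for stage $h-2$ has at least $e^{(1-\alpha)(C_1+C_2)h}$ bits.*

*Proof.* See the appendix. □

Hence the exponent in Corollary 1 is optimal in the worst case. By Theorem 4, it follows that $\kappa$ in Theorem 2 cannot be replaced by a smaller power of $\kappa$, whatever statistic is used. Randomness cannot be dropped either.

**Proposition 2.** *There are Dec-POMDPs with binary actions and observations in which every past policy is $(1,0)$-coupled, but every deterministic $\frac18$-sufficient statistic for stage $h-1$ has $\Omega(2^h)$ bits.*

*Proof.* Both agents observe independent fair coins, so their histories are independent. The reward is $1$ if agent 1 takes the same action at stages $h-2$ and $h-1$. Let these actions be given by tables $x$ and $y$ indexed by its first $h-2$ coins. Then $Q_{h-1}$ is the fraction of entries on which the tables agree.

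If $x$ and $x'$ differ on more than a quarter of the entries, the choice $y=x$ shows that they need different strings. By the Gilbert–Varshamov bound, there are $2^{\Omega(2^h)}$ tables that pairwise differ this much. □

## 5 Examples

**Noisy binary sensors.** Suppose that the observations are binary and conditionally independent given $(a,s')$. Suppose also that each reading has probability between $0.15$ and $0.85$, as in the decentralized tiger problem [Nair *et al.*, 2003]. Each capacity is then below $0.391$ bits.

For a deterministic policy, $\sigma_{h-1}$ has $2^{n(h-1)}$ nonzero entries, and the generic sampling bound is of order $2^h$. By Corollary 1, $2^{0.79h}$ samples suffice for large $h$ and inverse-polynomial error. This holds for every fixed $n$ and arbitrary dynamics.

**Histories that cannot be merged.** Let $h=2m$. At stages $1,\dots,m$, two agents observe the bits of independent uniform strings $x,y\in\{0,1\}^m$. At stages $m,\dots,2m-1$, they output strings $u,v$ bit by bit, without further observations. The reward is $1$ if $\langle u,v\rangle=\langle x,y\rangle$ modulo 2. The state holds a clock, the current bits and a running parity.

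Replaying the strings earns $1$. The histories are independent under every policy, so Theorem 2 applies with $\kappa=1$ and $\eta=0$, and gives a statistic of polynomial size.

Now suppose that each agent's strings are merged into at most $K$ clusters at stage $m$. Lindsey's lemma (see [Chor and Goldreich, 1988]) states that

$$\Big|\sum_{x\in E,\,y\in F}(-1)^{\langle x,y\rangle}\Big|\le\sqrt{|E||F|2^m}.$$

Under a deterministic continuation, $\langle u,v\rangle$ is constant on each pair of clusters. Summing over the pairs and using Cauchy–Schwarz bounds the value by $\frac12+\frac12K2^{-m/2}$. Randomizing does not help. A loss of at most $1/4$ thus requires $K\ge2^{h/4-1}$.

## 6 Future Work

The polynomial factor in our proof has high degree, and we make no claim of practical speed-ups. It would be useful to reduce it, and to search the sets $\Delta_\tau$ without enumerating them.

Communicated observations count towards $\iota$, so our results do not improve the statistic for $k$-step delayed communication in [Oliehoek, 2013]. A natural question is which kinds of common information can be left out of (3.1). Finally, Theorem 5 uses two agents. It does not settle whether the terms of (3.1) with $|J|\ge3$ are individually tight.

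## 7 Conclusions

A sample from the plan-time statistic predicts the optimal value up to $\varepsilon+\eta$, with high probability, for each $(\kappa,\eta)$-coupled past policy. Its size is $\kappa$ times a polynomial, for any number of agents, and the power of $\kappa$ is optimal in the worst case. The planner's summary of the past can therefore be exponentially smaller than any representation obtained by merging the agents' histories.

## A Appendix

### Proof of Theorem 3

For $t=h$ there is nothing to prove. Fix $t<h$ and put

$$\gamma=\varepsilon/(5n),\qquad M=2n\kappa/\gamma^2.$$

We write $\|\cdot\|$ for the $\ell_1$ norm.

For a complete history $\theta_i$, let $\varphi_i(\theta_i)$ be the product of the probabilities that $\varphi_t$ assigns to its first $t$ actions. Let $\pi_i(\theta_i)$ be the corresponding product for the remaining actions under a continuation $\pi$.

Let $p(\theta)$ be the probability of the observations in $\theta$ when its actions are played open loop. Let $r(\theta)\in[0,1]$ be the conditional expectation, given $\theta$, of the reward from stage $t$ on. Neither depends on the policy. With $f=pr$,

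$$P(\theta)=p(\theta)\prod_i\varphi_i(\theta_i)\pi_i(\theta_i),\qquad V_t^\pi(\varphi_t)=\sum_\theta f(\theta)\prod_i\varphi_i(\theta_i)\pi_i(\theta_i).\tag{A.1}$$

Moreover $P_i(\theta_i)\le\varphi_i(\theta_i)\pi_i(\theta_i)$. Indeed, the ratio of the two sides is the probability of agent $i$'s observations when it alone plays open loop.

**Step 1: A lower bound on the value.** A *particle* is a triple $z=(i,\theta_i,u)$, where the weight $u$ is a multiple of $\gamma$ in $(0,q^h/\gamma]$. The set $Z$ of particles has at most $nq^{2h}/\gamma^2$ elements.

A *configuration* $X$ is a finite multiset of particles, in which copies count as distinct members. An *edge* $e$ selects one member $(i,\theta_i,u_i)$ for each agent, and has *limit* $M^{1-n}f(\theta)\prod_iu_i$. Let $\Psi(X)$ be the maximum of $\sum_ey_e$ subject to two constraints:

- each $y_e$ lies between $0$ and the limit of $e$;
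- each member has *load* at most $1$, its load being the sum of $y_e$ over the edges that contain it.

Adding a member cannot decrease $\Psi$. Deleting a member and its edges loses at most $1$. Hence

$$0\le\Psi(X+z)-\Psi(X)\le1.\tag{A.2}$$

For $\lambda\in[0,\infty)^Z$, let $X_\lambda$ contain each $z$ a Poisson number of times with mean $M\lambda(z)$, independently. Put $\Phi(\lambda)=\mathbb E\Psi(X_\lambda)/M$. Since $\Psi$ grows at most linearly, we may differentiate the Poisson series term by term:

$$\frac{\partial\Phi}{\partial\lambda(z)}=\mathbb E\big[\Psi(X_\lambda+z)-\Psi(X_\lambda)\big]\in[0,1].\tag{A.3}$$

In particular, $\Phi$ is continuously differentiable and $1$-Lipschitz in $\|\cdot\|$.

Call $\lambda$ *admissible*, with *witness* $\pi$, if

$$\sum_uu\,\lambda(i,\theta_i,u)\le\varphi_i(\theta_i)\pi_i(\theta_i)\quad\text{for all }i,\theta_i.$$

Bound $\Psi$ by the sum of the limits and take expectations. By (A.1),

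$$\Phi(\lambda)\le V_t^\pi(\varphi_t)\le1.\tag{A.4}$$

Group the particles into blocks according to the agent $i$ and the stage-$t$ prefix $\vartheta$ of $\theta_i$. On a block, $\varphi_i$ has a constant value $\varphi_i(\vartheta)$. The restrictions of $\pi_i$ to different blocks can be chosen independently, and each ranges over a polytope, by the sequence form [von Stengel, 1996]. So the admissible set is

$$\Lambda=\prod_{i,\vartheta}\varphi_i(\vartheta)\,\Lambda_{i,\vartheta},\tag{A.5}$$

where the polytopes $\Lambda_{i,\vartheta}$ contain $0$ and do not depend on $\varphi_t$.

**Step 2: The bound is nearly attained.** Let $\varphi_t$ be $(\kappa,\eta)$-coupled, with $\pi$ and $P$ as in Definition 2. Call $\theta_i$ *retained* if $P_i(\theta_i)\ge\gamma q^{-h}$. The other histories of agent $i$ have total probability at most $\gamma$.

For retained $\theta_i$, the ratio $\varphi_i(\theta_i)\pi_i(\theta_i)/P_i(\theta_i)$ lies in $[1,q^h/\gamma]$. Round it down to a multiple $u_i(\theta_i)$ of $\gamma$; the result is at least $1-\gamma$ times the ratio. Set $\lambda^*(i,\theta_i,u_i(\theta_i))=P_i(\theta_i)$, and set all other entries to zero. Then $\lambda^*$ is admissible. We claim that

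$$\Phi(\lambda^*)\ge V_t(\varphi_t)-\eta-3n\gamma.\tag{A.6}$$

Let $w(\theta)=(1-\gamma)^nP(\theta)r(\theta)$ if $\iota(\theta)\le\ln\kappa$ and every $\theta_i$ is retained, and let $w(\theta)=0$ otherwise. Then $\|w\|\ge V_t(\varphi_t)-\eta-2n\gamma$. The marginals satisfy $w_i\le P_i$ and, for $|J|\ge2$,

$$w_J(\theta_J)\le\kappa^{|J|-1}\prod_{i\in J}P_i(\theta_i).\tag{A.7}$$

To see (A.7), note that $w_J\le P_J$, and that $w_J(\theta_J)>0$ only if $\theta_J$ extends to some $\theta$ with $\iota(\theta)\le\ln\kappa$.

In $X_{\lambda^*}$, give each edge with histories $\theta$ the value

$$y_e=\frac{w(\theta)}{M^{n-1}\prod_iP_i(\theta_i)}.$$

This respects the limits, by (A.1) and the choice of $u_i$. Also $\mathbb E\sum_ey_e=M\|w\|$.

It remains to control the loads. Write the number of copies of a retained $\theta_k$ as $MP_k(\theta_k)(1+\chi_k(\theta_k))$. The variables $\chi_k(\theta_k)$ are independent, with mean $0$ and variance $1/(MP_k(\theta_k))$. A member with history $\theta_i$ has load

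$$\sum_{\theta_{-i}}\frac{w(\theta)}{P_i(\theta_i)}\prod_{k\ne i}(1+\chi_k(\theta_k))=\sum_{J\ni i}\ \sum_{\theta_{J\setminus i}}\frac{w_J(\theta_J)}{P_i(\theta_i)}\prod_{k\in J\setminus i}\chi_k(\theta_k).$$

Its mean is $w_i(\theta_i)/P_i(\theta_i)\le1$. The products on the right are orthogonal, so by (A.7) its variance is

$$\sum_{\substack{J\ni i\\|J|\ge2}}\sum_{\theta_{J\setminus i}}\frac{w_J(\theta_J)}{P_i(\theta_i)}\cdot\frac{w_J(\theta_J)}{M^{|J|-1}\prod_{k\in J}P_k(\theta_k)}\le\Big(1+\frac\kappa M\Big)^{n-1}-1\le\frac{2n\kappa}M=\gamma^2.$$

The expected excess of this load over $1$ is therefore at most $\gamma$. The load is independent of agent $i$'s own counts, whose total has mean at most $M$. So the expected sum of all excesses is at most $nM\gamma$.

Visit the members in turn, and reduce the edges at each one until its load is at most $1$. This gives a feasible solution and loses at most the sum of the excesses. Thus $\Phi(\lambda^*)\ge\|w\|-n\gamma$, which proves (A.6).

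**Step 3: Regularization.** Put $L=1+\ln|Z|$ and $\beta=\gamma/L$. Let $g(a,b)=a\ln(a/b)-a+b\ge0$, with $g(0,b)=b$. Define

$$\lambda^0(i,\theta_i,u)=\frac{\varphi_i(\theta_i)}{|Z|},\qquad\Omega(\lambda)=\sum_zg(\lambda(z),\lambda^0(z)).$$

Admissible vectors vanish wherever $\lambda^0$ does, so $\Omega$ is convex and continuous on $\Lambda$. Let $\bar\lambda$ maximize $\Phi-\beta\Omega$ on $\Lambda$.

We have $\|\lambda^0\|\le1$, $\|\lambda^*\|\le n$ and $\lambda^*\le|Z|\lambda^0$. Hence $\Omega(\lambda^*)\le nL$, and

$$\Phi(\bar\lambda)\ge\Phi(\lambda^*)-n\gamma.\tag{A.8}$$

Comparison with $\lambda=0$, together with (A.4), gives $\Omega(\bar\lambda)\le1/\beta+1$. The tangent at $a=eb$ gives $g(a,b)\ge a-(e-1)b$. Therefore

$$\|\bar\lambda\|\le1/\beta+3\le2/\beta.\tag{A.9}$$

Let $H=\nabla\Phi(\bar\lambda)$. For $\lambda\in\Lambda$ and $s\in(0,1)$, optimality and the convexity of $\Omega$ give

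$$\Phi(\bar\lambda+s(\lambda-\bar\lambda))-\Phi(\bar\lambda)\le s\beta\big(\Omega(\lambda)-\Omega(\bar\lambda)\big).$$

Dividing by $s$ and letting $s\to0$ shows that $\bar\lambda$ also maximizes $\langle H,\cdot\rangle-\beta\Omega$ on $\Lambda$.

**Step 4: The set $\Pi_t$.** Put $\zeta=\gamma\beta^2/8$ and $K=\lceil L/\zeta^2\rceil$. A *description* is a tuple of configurations $X^1,\dots,X^K$ with at most $4KM/\beta$ members in total. It defines

$$\hat H(z)=\frac1K\sum_{k=1}^K\big[\Psi(X^k+z)-\Psi(X^k)\big].$$

For each block $(i,\vartheta)$, fix a maximizer $\lambda^{i,\vartheta}$ over $\Lambda_{i,\vartheta}$ of

$$\sum_{z\text{ in the block}}\big[\hat H(z)\lambda(z)-\beta g(\lambda(z),1/|Z|)\big].$$

Fix also a policy of agent $i$ after $\vartheta$ that witnesses it. These policies form a continuation $\hat\pi$, which depends on the description and not on $\varphi_t$. Let $\Pi_t$ consist of all continuations obtained in this way.

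A description can be written in $\lfloor4KM/\beta\rfloor$ slots, each of which is blank or holds an index $k$ and a particle. So

$$\ln|\Pi_t|\le\frac{4KM}\beta\,(L+\ln K).$$

The quantities $K$, $L$, $1/\beta$ and $M/\kappa$ are all polynomially bounded in $nh\ln q/\varepsilon$. This gives the stated size.

**Step 5: A good description exists.** Draw $X^1,\dots,X^K$ independently with the law of $X_{\bar\lambda}$. By (A.9) and Markov's inequality, they form a description with probability at least $1/2$. By (A.2), (A.3) and Hoeffding's inequality,

$$\Pr\big(\max_z|\hat H(z)-H(z)|>\zeta\big)\le2|Z|e^{-2K\zeta^2}<1/2.$$

Fix a description with $|\hat H-H|\le\zeta$ everywhere.

Let $\hat\lambda$ equal $\varphi_i(\vartheta)\lambda^{i,\vartheta}$ on each block. It is admissible with witness $\hat\pi$. Since $g(sa,sb)=sg(a,b)$, the product form (A.5) shows that $\hat\lambda$ maximizes $\langle\hat H,\cdot\rangle-\beta\Omega$ on $\Lambda$.

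Put $d=\|\bar\lambda-\hat\lambda\|$. Compare each of the two maximizers with their midpoint, and add the inequalities:

$$\beta\Big[\Omega(\bar\lambda)+\Omega(\hat\lambda)-2\Omega\Big(\frac{\bar\lambda+\hat\lambda}2\Big)\Big]\le\frac12\langle H-\hat H,\bar\lambda-\hat\lambda\rangle\le\frac{\zeta d}2.$$

Pinsker's inequality gives

$$a\ln a+b\ln b-(a+b)\ln\frac{a+b}2\ge\frac{(a-b)^2}{2(a+b)}.$$

If $d>0$, Cauchy–Schwarz then shows that the bracket is at least $d^2/\big(2(\|\bar\lambda\|+\|\hat\lambda\|)\big)$. Hence $d\le(\zeta/\beta)(2\|\bar\lambda\|+d)$. Since $\zeta\le\beta/2$, (A.9) yields $d\le8\zeta/\beta^2=\gamma$.

Finally, combine (A.4), the Lipschitz property, (A.8) and (A.6):

$$V_t^{\hat\pi}(\varphi_t)\ge\Phi(\hat\lambda)\ge\Phi(\bar\lambda)-\gamma\ge V_t(\varphi_t)-\eta-(4n+1)\gamma\ge V_t(\varphi_t)-\eta-\varepsilon.\qquad□$$

### Proof of Theorem 2

Apply Theorem 3 with $\varepsilon/2$. Let $\Delta_\tau$ consist of the stage-$\tau$ rules of all members of $\Pi_0,\dots,\Pi_\tau$. Then $\sum_\tau\ln|\Delta_\tau|\le B$ for a suitable $c$.

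Consider a continuation $\pi$ that starts with $\delta_t$ and takes its later rules from the sets $\Delta_\tau$. There are at most $e^B$ of these. Let $v^\pi(\theta_t)\in[0,1]$ be its expected reward from stage $t$ on, given $\theta_t$. Unrolling (3.2) gives

$$Q_t^\Delta(\sigma,\delta_t)=\max_\pi\langle\sigma,v^\pi\rangle.$$

We have $\langle\sigma_t,v^\pi\rangle=V_t^\pi(\varphi_t)$. So Theorem 3, applied to $\varphi_{t+1}$, gives

$$Q_t(\varphi_t,\delta_t)-\eta-\varepsilon/2\le Q_t^\Delta(\sigma_t,\delta_t)\le Q_t(\varphi_t,\delta_t).$$

By Hoeffding's inequality, $|\langle\hat\sigma_t-\sigma_t,v^\pi\rangle|\le\varepsilon/4$ for all these $\pi$, except with probability at most $2e^{B-N\varepsilon^2/8}\le\xi$. When this holds, $Q_t^\Delta(\hat\sigma_t,\delta_t)$ is within $\varepsilon/4$ of $Q_t^\Delta(\sigma_t,\delta_t)$. Its maximizer then has true value at least $Q_t^\Delta(\sigma_t,\delta_t)-\varepsilon/2$. Both claims follow. □

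### Proof of Theorem 4

We show that $P(\iota>\ln\kappa)\le\eta$ under every joint policy. Put $\alpha=\eta/(4n)$ and $b=\ln((h+1)q)$.

Let $\mu_i(\cdot|a_i)$ be the minimizer in (3.3), mixed with the uniform distribution at weight $1/(h+1)$. Factor $p(\theta)=\prod_ip_i(\theta)$, where

$$p_i(\theta)=\prod_{\tau=1}^{h-1}\Pr(o_{i,\tau}|\theta_{\tau-1},a_{\tau-1},o_{<i,\tau}).$$

Conditional laws given null events are chosen arbitrarily. Let $Y_{i,\tau}$ be the logarithm of the ratio of the $\tau$-th factor to $\mu_i(o_{i,\tau}|a_{i,\tau-1})$.

Each factor is a mixture, over $s'$, of the laws in (3.3). By convexity of KL, the conditional mean of $Y_{i,\tau}$ is at most $C_i+1/h$. Also $Y_{i,\tau}\le b$. Its conditional second moment is at most $b^2+1$, because $x\ln^2x\le1$ on $(0,1]$.

Take $s=1/(b\sqrt h)$ and use $e^x\le1+x+x^2$ for $x\le1$. The conditional mean of $e^{sY_{i,\tau}}$ is then at most $\exp(s(C_i+1/h)+2/h)$. Markov's inequality gives

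$$P\Big(\sum_\tau Y_{i,\tau}>\ln E_i\Big)\le\alpha,\qquad\text{where }\ln E_i=C_ih+1+b\sqrt h\,\Big(2+\ln\frac1\alpha\Big).$$

Let $G$ be the event that none of these $n$ deviations occurs. Let $\rho_i$ be the law of $\theta_i$ when agent $i$ follows its policy and its observations are drawn from $\mu_i$. On $G$ we have $\varphi_i\pi_ip_i\le E_i\rho_i$.

For fixed $\theta_J$, the product $\prod_{k\notin J}\varphi_k\pi_kp_k$ sums to $1$ over the remaining histories, as one sees by summing in reverse temporal order. Therefore

$$P(\theta_J,G)\le\prod_{i\in J}E_i\rho_i(\theta_i).$$

We exclude two further kinds of event.

- For each $i$, the event $P_i(\theta_i)<\alpha\rho_i(\theta_i)$ has probability at most $\alpha$.
- For each nonempty $J$, the event that $G$ holds and $P(\theta_J,G)<\alpha^{|J|}P_J(\theta_J)$ has probability at most $\alpha^{|J|}$. These bounds sum to $(1+\alpha)^n-1\le2n\alpha$.

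So, except with probability at most $4n\alpha=\eta$, every $J$ with $|J|\ge2$ satisfies

$$\frac{P_J(\theta_J)}{\prod_{i\in J}P_i(\theta_i)}\le\alpha^{-2|J|}\prod_{i\in J}E_i\le\kappa^{|J|/2}\le\kappa^{|J|-1}.$$

Here $\kappa=E_{(1)}E_{(2)}/\alpha^4$, and $E_{(1)},E_{(2)}$ are the two largest of the $E_i$. □

### Proof of Theorem 5

We use two known results.

*Boolean hidden hypermatching* [Verbin and Yu, 2011]. Fix $k\ge2$ and let $2k$ divide $W$. Alice has $x\in\{0,1\}^W$. Bob has a partition of the positions into groups of size $k$, and one bit for each group. It is promised that the parity of $x$ on a group, plus that group's bit, has the same value $b$ for all groups. A randomized one-way protocol from Alice to Bob that finds $b$ with probability $3/4$ needs $\Omega_k(W^{1-1/k})$ bits. Shared randomness does not change this bound [Newman, 1991].

*Routing* [Beneš, 1965]. Every permutation of $\{0,1\}^d$ is a composition of $2d-1$ permutations that change only coordinate $1,2,\dots,d,\dots,2,1$, respectively.

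Kapralov *et al.* [2015] used the first result for streaming lower bounds. Checking a routed circuit locally is familiar from probabilistically checkable proofs [Polishchuk and Spielman, 1994]. Revealing related addresses to two agents bit by bit follows Bernstein *et al.* [2002].

**The circuit.** Fix a power of two $k\ge2$ with $k>1/\alpha$. For large $m$, put $d=2m$, $W=2^d$ and $D=2d-1+\log_2k$. Let $e_1,\dots,e_D$ be the unit vectors of the coordinates $1,\dots,d,\dots,1$, followed by those of $1,\dots,\log_2k$. Consider circuits on positions $v\in\{0,1\}^d$ of the form

$$y_0=x,\qquad y_\ell(v)=\Gamma_{\ell,v}\big(y_{\ell-1}(v),\,y_{\ell-1}(v\oplus e_\ell)\big).$$

Bob chooses the gates as follows. The first $2d-1$ layers permute the bits so that each group fills a subcube on the first $\log_2k$ coordinates. The remaining gates take the XOR of their inputs, and the last layer also adds the group's bit. Every output then equals $b$.

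Each gate belongs to one group, namely the group whose bits it carries. Its output depends only on values that belong to the same group.

**The model.** The initial state contains a uniform layer $\ell\in\{1,\dots,D\}$ and an independent uniform test $j\in\{1,2,3\}$. Put $e=e_\ell$ if $j=2$, and $e=0$ otherwise. Put $\ell'=\ell$ if $j=3$, and $\ell'=\ell-1$ otherwise.

Each observation consists of a *signal* bit held in the state, an independent fair *coin*, and an independent uniform symbol with $\omega/4$ values. Thus $C_1=C_2=\ln2$. An action is read as one bit, two bits or a two-input Boolean function, as needed. Signals not specified below are $0$.

1. For $\tau=1,\dots,m$, agent 1's action bit at stage $\tau$, plus coordinate $\tau$ of $e$, becomes agent 2's next signal. Agent 2's action bit, plus coordinate $m+\tau$ of $e$, becomes agent 1's next signal.
2. The next $\lceil\log_2(D+1)\rceil$ signals spell out $\ell'$ to agent 1 and $\ell$ to agent 2. This ends at stage $h-3$, which defines $h=m+O(\log m)$.
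3. At stage $h-3$, agent 1's action bit is stored. At stage $h-2$, agent 2's action is stored as a function $\Gamma$.
4. At stage $h-1$, agent 1 gives a bit $y$ and agent 2 gives bits $y',y''$. The bit $y$ is replaced by the stored bit if $\ell'=0$, and by $0$ if $\ell'=D$. The reward is $1$ if $y$ equals $y'$, $y''$ or $\Gamma(y',y'')$, for $j=1,2,3$ respectively.

There are no other rewards. The state needs a clock, $\ell$, $j$ and a constant number of bits, so $O(h^2)$ states suffice. The model does not depend on the inputs of Alice and Bob.

**The reduction.** In Alice's past policy $\varphi_{h-2}$, both agents play their coins at stages $1,\dots,m$. Agent 2's signals from item 1, followed by its first $m$ coins, form a uniform $v\in\{0,1\}^d$ that is independent of $(\ell,j)$. Agent 1's coins, followed by its signals, form $v\oplus e$. At stage $h-3$, agent 1 plays $x(v\oplus e)$. In Bob's rule $\delta_{h-2}$, agent 2 plays $\Gamma_{\ell,v}$. All other actions before the last stage are constant.

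If $b=0$, reporting the true circuit values gives $Q_{h-2}=1$.

Suppose that $b=1$. Fix deterministic last-stage rules and condition on all unused noise. Agent 2's answer is then a function of $(\ell,v)$. Agent 1's answer, after replacement, is read from a table $y_{\ell'}(\cdot)$ with $y_0=x$ and $y_D=0$.

This table violates at least one gate of each group, since otherwise the outputs of that group would be $1$. At a violated gate, agent 2's answer fails at least one of the three tests. There are $W/k$ groups and $DW$ gates, and $D\le6h$. So

$$Q_{h-2}\le1-\frac1{3kD}\le1-\frac1{18kh}.$$

With $c_\alpha=1/(40k)$, Alice can send a $(c_\alpha/h)$-sufficient statistic, and Bob recovers $b$ with probability at least $3/4$. The statistic therefore has $\Omega_k(4^{m(1-1/k)})$ bits. For large $m$ this exceeds $4^{(1-\alpha)h}=e^{(1-\alpha)(C_1+C_2)h}$. □
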